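\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ol}{\overline}

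\title{Total variation universality and a sharp detection boundary\\ for the elliptical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider the sample covariance matrix $Q$ of $n$ elliptical observations $\xi_iT\bu_i\in\mathbb R^p$ with $p/n\to\phi\in(0,\infty)$, for which Ding and Xie proved the Tracy--Widom law. We assume that the $\xi_i^2$ are i.i.d.\ with a continuous positive density on a bounded interval, and that a regularity inequality holds at both endpoints. We first show that replacing the spherical directions $\bu_i$ by Gaussian vectors changes the law of the whole matrix $Q$ by $o(1)$ in total variation. We then prove a lower bound for tests that see only $Q$. If $TT^*$ is the identity plus finitely many positive spikes strictly below the outlier threshold, no test based on the eigenvalues has nontrivial asymptotic power, in contrast with Gaussian data. For $r$ such spikes of strength $h$ with Gaussian loadings, every test based on $Q$ is powerless when $r\le n^{\kappa(h)-\epsilon}$, and a consistent test exists when $r\ge n^{\kappa(h)+\epsilon}$. The exponent $\kappa(h)\in(0,1/2]$ is half of a harmonic measure determined by $\phi$ and the radial law.
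\end{abstract}

\section{Introduction}

Principal component analysis and many multivariate tests use the observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ only through the matrix $Q=\sum_i\mathbf y_i\mathbf y_i^*$. Suppose that $p/n\to\phi$ and that the data are Gaussian with covariance proportional to $I+h\mathbf v\mathbf v^*$, $|\mathbf v|=1$. The largest eigenvalue of $Q$ separates from the rest only when $h>\sqrt\phi$ \cite{BBP,BS}. Onatski, Moreira and Hallin \cite{OMH} discovered that the remaining eigenvalues still give a test with nontrivial power for every $h>0$. For other spiked models, correlated noise and growing rank, see \cite{JO,Dob,Ke}.

Ding and Xie \cite{DX} study the elliptical model
\begin{equation}\label{eq:model}
\mathbf y_i=\xi_iT\bu_i,\qquad 1\le i\le n,
\end{equation}
where the $\bu_i$ are uniform on the unit sphere, the radii $\xi_i$ are i.i.d.\ with a fixed bounded law, and all these variables are independent. Under an edge regularity condition they prove that the largest eigenvalue has Tracy--Widom fluctuations about a random edge. Their proof compares $Q$ near that edge with the matrix $Q^G$ obtained by using Gaussian vectors in place of the $\bu_i$. Other edge regimes are treated in \cite{DXYZ}. Edge universality has since been proved under concentration of quadratic forms \cite{CL,MYZ}. These limit theorems concern a fixed number of eigenvalues.

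In this work we ask how far the comparison in \cite{DX} extends, and whether a statistician gains anything by looking beyond the edge. We answer both questions when $\xi_i^2$ has a continuous positive density on a bounded interval with two regular endpoints (Assumption \ref{ass}).

The comparison extends to the whole matrix: $Q$ and $Q^G$ can be coupled so that they are equal with probability $1-o(1)$ (Theorem \ref{thm:tv}). However, the gain found in \cite{OMH} disappears. Finitely many subcritical positive spikes added to the identity change the joint law of all the eigenvalues by $o(1)$ in total variation (Corollary \ref{cor:fixed}). For spikes of strength $h$ with Gaussian loadings, we also find how many are needed before $Q$ reveals them. The answer is $n^{\kappa(h)+o(1)}$, where $\kappa(h)$ falls continuously from $1/2$ to $0$ as $h$ increases to the outlier threshold (Theorem \ref{thm:main}). For Gaussian data, any diverging number is detected by the trace.

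The closest earlier result for random radii is due to Li and Yao \cite{LY}. They show that linear spectral statistics of scale mixtures fluctuate at order $\sqrt n$ instead of order one. That theorem concerns fixed test functions and gives no bound for general tests. It suggests the critical number $\sqrt n$, which by Theorem \ref{thm:main} is too large near the threshold. Total variation universality for Wishart matrices with log-concave entries was proved in \cite{BG} in the different regime $n\gg p^3$, up to logarithms.

Section \ref{sec:main} defines the exponent and states the results. Section \ref{sec:prelim} develops the tools, and Section \ref{sec:proofs} contains the proofs. A moment estimate is proved in Appendix \ref{sec:app}.

\section{Definitions and main results}\label{sec:main}

\subsection{The model and the critical exponent}

Put $s_i=\xi_i^2$, $S=\diag(s_1,\dots,s_n)$ and $U=(\bu_i)$. Let $Z=(\bz_i)$ be an independent $p\times n$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries. Then
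\[
Q=TUSU^*T^*,\qquad Q^G=TZSZ^*T^*.
\]
When $T=\Sigma^{1/2}$ we write $Q_\Sigma$ and $Q^G_\Sigma$. The total variation distance between the laws of two random elements is denoted by $\dtv\in[0,1]$. Constants $C,c>0$ do not depend on $n$, which is always assumed large.

\begin{assumption}\label{ass}
We have $p/n\to\phi\in(0,\infty)$. The $s_i$ have a fixed density $\varrho$ which is continuous and positive on $(a,l)$ and vanishes outside $[a,l]$, where $0\le a<l<\infty$. Moreover, the function
\[
J(x):=\phi^{-1}\int\frac{t^2}{|x-t|^2}\varrho(t)\dd t\in(0,\infty],\qquad x\in\mathbb C,
\]
satisfies $J(a)>1$ and $J(l)>1$.
\end{assumption}

\begin{remark}
The inequality $J(l)>1$ follows from the hypotheses of \cite{DX} with $\Sigma=I$. The conditions on the density and on the lower endpoint are additional. If $a>0$, Assumption \ref{ass} holds for every $\phi$ when $\varrho(t)\propto(t-a)^{d'}(l-t)^d$ with $d,d'\in(-1,1]$, and in particular for the uniform law. If $a=0$, then $J(a)>1$ means $\phi<1$.
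\end{remark}

The function $J$ is lower semicontinuous and is infinite on $(a,l)$. Off $[a,l]$ it is real analytic with nonzero gradient, since its derivative is negative in $|\im x|$ and along the two real half-lines leaving $[a,l]$. Hence
\[
\cD:=\{x\in\mathbb C:J(x)>1\}
\]
is a domain containing $[a,l]$ and symmetric about $\mathbb R$. Its boundary is an analytic Jordan curve which meets $\mathbb R$ at two points $x_-<a$ and $x_+>l$. Domains of this kind are familiar from free convolution \cite{Biane}. For $x\notin[a,l]$ put
\[
m(x):=\phi^{-1}\int\frac{t}{x-t}\varrho(t)\dd t,\qquad m_n(x):=\frac{n\phi}{p}\,m(x).
\]

\begin{definition}
For $x\in\cD$, let $\omega(x)$ be the probability that planar Brownian motion started at $x$ hits $[a,l]$ before $\partial\cD$. Let $h_c:=1/m(x_+)$. For $0<h<h_c$, let $x_h$ be the solution of $hm(x)=1$ in $(l,x_+)$, and let $x_h=l$ if there is none. The \emph{critical exponent} is
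\[
\kappa(h):=\tfrac12\,\omega(x_h).
\]
\end{definition}

The set $\cD\setminus[a,l]$ is conformally an annulus, so $\omega$ has no critical point there. By symmetry, $\omega$ therefore decreases strictly from $1$ to $0$ on $[l,x_+]$. Thus $\kappa$ is continuous and nonincreasing, with limits $1/2$ at $0$ and $0$ at $h_c$.

\subsection{Main results}

\begin{theorem}\label{thm:tv}
Under Assumption \ref{ass}, $\dtv(USU^*,ZSZ^*)\to0$. Consequently $\dtv(Q,Q^G)\to0$ uniformly over all matrices $T$, deterministic or independent of $(S,U,Z)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and fix $0<h<h_c$ and $\epsilon>0$. Let $\Sigma=I+hVV^*$, where $V$ is an independent $p\times r$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries and $r=r(n)$. The law of $Q_\Sigma$ includes the randomness of $V$.
\begin{itemize}
\item[(1)] If $r\le n^{\kappa(h)-\epsilon}$, then $\dtv(Q_\Sigma,Q_I)\to0$.
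\item[(2)] If $r\ge n^{\kappa(h)+\epsilon}$, then $\dtv(Q_\Sigma,Q_I)\to1$. A linear spectral statistic, with a test function depending on $n$ and $\varrho$, gives a consistent test.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:fixed}
Let Assumption \ref{ass} hold, and fix $r$ and $h_1,\dots,h_r\in(0,h_c)$. Let $\Sigma=I+\sum_jh_j\mathbf v_j\mathbf v_j^*$ with any deterministic orthonormal $\mathbf v_j$. Then the total variation distance between the ordered spectra of $Q_\Sigma$ and $Q_I$ tends to zero. Hence, for every test based on the eigenvalues, power minus size tends to zero.
\end{corollary}

\begin{example}
Take $\phi=1$ and $\varrho(t)=\frac{3}{2\pi t^2}\sqrt{(t-1/4)(9/4-t)}$. Write $x=\frac54+\frac12(\zeta+\zeta^{-1})$ with $|\zeta|>1$. Then $J=3/(|\zeta|^2-1)$, $m=3/(2\zeta+1)$ and $\omega=1-\log_2|\zeta|$. Hence $h_c=5/3$ and
\[
\kappa(h)=\tfrac12\quad(0<h\le1),\qquad \kappa(h)=1-\log_4(3h-1)\quad(1\le h<5/3).
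\]
\end{example}

\begin{remark}
We comment on the scope of these results.

First, $h_c$ is the usual outlier threshold. A single spike $h>h_c$ is detected by the largest eigenvalue \cite{BGN}, so the range in Corollary \ref{cor:fixed} cannot be extended past $h_c$. We do not treat $h=h_c$.

Second, some continuity of the radial law is necessary. If the radii are discrete or deterministic, then $\tr Q_I=\sum s_i$ is discrete. On the other hand, $\tr Q_I^G$ has a density, and so does $\tr Q_\Sigma$ for one spike. Both distances then equal one.

Third, the lower bounds concern tests that see only $Q$. They do not apply to tests that use the radii or normalize each observation, such as those in \cite{HLLZ,YZC}.
\end{remark}

The proofs rest on one observation. For Gaussian directions, the derivative of the law of $ZSZ^*$ in $s_i$ is, up to a negligible error, the value at $s_i$ of a single analytic function which is bounded on compact subsets of $\cD$. We obtain this function by Newton interpolation at randomly chosen radii. Averaging over the radii makes it of size $n^{-1/2+o(1)}$ on $(a,l)$, while a spike reads its value at $x_h$. The exponent is the loss in analytic continuation between the two.

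The interpolation coefficients are signed cycle counts, which were used for spectrum estimation in \cite{KV} and for likelihood ratios in \cite{BM}. The role of harmonic measure in analytic continuation is classical; see \cite{Ran,Tre}.

\section{Preliminaries}\label{sec:prelim}

First, we specify the radii for which the interpolation works. Let $\cK\subset\cD$ be compact. For each $x_0\in\cK$, monotone convergence gives $\eta>0$ such that $w(t)=t^2/(|x_0-t|^2+\eta)$ satisfies $\phi^{-1}\int w\varrho>1$. By compactness there are $\theta\in(0,1)$, finitely many open discs $D_\nu$ covering $\cK$, and weights $w_\nu$ of this form such that
\begin{equation}\label{eq:cover}
\phi^{-1}\int w_\nu\varrho>\theta^{-2},\qquad w_\nu(t)|x-t|^2\le t^2\quad\text{for } x\in2D_\nu,\ t\in[0,x_+].
\end{equation}
Here $2D_\nu$ is the concentric disc of twice the radius. We fix such a choice for each $\cK$.

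\begin{definition}
A vector $(s_1,\dots,s_{n'})\in(0,x_+]^{n'}$ is \emph{$\cK$-admissible} if $\sum_jw_\nu(s_j)\ge\theta^{-2}p$ for every $\nu$.
\end{definition}

Second, we move the spikes from $\Sigma$ to the radii. Let $H$ be an $r\times r$ matrix with $0\preceq H\preceq hI$, and let $W$ be an independent $n\times r$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries. For $t\in[0,1]$ and $x\notin[a,l]$ set
\begin{gather*}
Y=S^{1/2}WH^{1/2},\qquad S_t=S+tYY^*,\qquad \Delta(x)=W^*S(x-S)^{-1}W-m_n(x)I,\\
M(x)=Y^*(x-S)^{-1}Y=H^{1/2}\big(m_n(x)I+\Delta(x)\big)H^{1/2}.
\end{gather*}

\begin{lemma}\label{lem:event}
If $\Sigma=I+VHV^*$, then $Q_\Sigma^G$ has the law of $ZS_1Z^*$. Suppose further that $h<h_c$ and $r\le\sqrt n\log n$. Fix $\cK$ and a small $\eta>0$. There is an event $\Omega$ for $(S,W)$, of probability $1-O(n^{-10})$, on which the following hold.
\begin{itemize}
\item[(1)] If $\dist(x,[a,l])\ge\eta$, then $|p^{-1}\tr S(x-S)^{-1}-m_n(x)|\le n^{-1/2}\log n$ and $\|\Delta(x)\|\le n^{-1/5}$.
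\item[(2)] For all $t\in[0,1]$, the spectrum of $S_t$ lies in $[a,x_h+\eta]$ and is $\cK$-admissible.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $Z+VH^{1/2}W^*$. Given $V$, its columns are i.i.d.\ $\mathcal N(0,\Sigma/p)$. Given $W$, its rows are i.i.d.\ $\mathcal N(0,(I+WHW^*)/p)$. Multiplying on the right by $S^{1/2}$ proves the first claim.

For fixed $x$, the first bound in (1) follows from Hoeffding's inequality. For a fixed unit vector $\mathbf v\in\mathbb R^r$, Bernstein's inequality gives $|\mathbf v^*\Delta(x)\mathbf v|\le n^{-1/5}/8$ except with probability $e^{-cn^{3/5}}$. Take a union bound over a $1/4$-net of at most $9^r$ vectors and a polynomial net of the curve $\dist(x,[a,l])=\eta$. The maximum principle then gives (1).

For real $x>l$, the number of eigenvalues of $S_t$ in $[x,\infty)$ equals the number of eigenvalues of $tM(x)$ in $[1,\infty)$. This is zero at $x=x_h+\eta$, by (1). Finally, interlacing gives $|\tr w_\nu(S_t)-\tr w_\nu(S)|\le Cr=o(n)$. Admissibility now follows from \eqref{eq:cover} and Hoeffding's inequality.
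\end{proof}

Third, we set up the interpolation. In the rest of this section $(s_1,\dots,s_{n'})$ is deterministic and $\cK$-admissible. For a purely imaginary symmetric $p\times p$ matrix $\Theta$, define
\[
R=\sum_js_j\bz_j\bz_j^*,\qquad X_j=\frac{p\,\bz_j\bz_j^*-I}{s_j},\qquad \Gamma_j=\Theta(I-s_j\Theta)^{-1}.
\]

\begin{lemma}\label{lem:subst}
Let $P$ be a polynomial in the entries of $X_1,\dots,X_{n'}$ which has degree at most one in each matrix. Then
\[
\E\big[P(X)e^{p\tr(\Theta R)/2}\big]=P(\Gamma)\,\E e^{p\tr(\Theta R)/2}.
\]
In particular, if $P(\Gamma)=0$ for all $\Theta$, then $\E[P(X)\mid R]=0$.
\end{lemma}

\begin{proof}
For one factor this is the Gaussian integral
\[
\E\big[p\,\bz\bz^*e^{ps\bz^*\Theta\bz/2}\big]=(I-s\Theta)^{-1}\,\E e^{ps\bz^*\Theta\bz/2}.
\]
The general formula follows from independence, and the last claim from uniqueness of Fourier transforms.
\end{proof}

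Let $K=\lceil\log^2p\rceil$. For a sequence of distinct indices $i_1,\dots,i_K$ and $x\in\mathbb C$, put
\[
B_x=\sum_{k=1}^K\Big(\prod_{j<k}(x-s_{i_j})\Big)X_{i_1}\cdots X_{i_k},\qquad
N_x=\Big(\prod_{j\le K}(x-s_{i_j})\Big)X_{i_1}\cdots X_{i_K}.
\]
A prime denotes the same object built from a second, disjoint sequence. We write $\doteq$ for equality after each $X_j$ is replaced by $\Gamma_j$; the matrices then commute and are symmetric. For real $x$, the matrix $\Gamma=\Theta(I-x\Theta)^{-1}$ satisfies $\Gamma=\Gamma_j+(x-s_j)\Gamma_j\Gamma$. Iterating gives $\Gamma\doteq B_x+N_x\Gamma$. Hence
\begin{equation}\label{eq:newton}
B_x(I-x\Theta)\doteq\Theta(I-N_x),\qquad B_x-B_x'\doteq B_xN_x'-B_x'N_x,\qquad X_i-B_{s_i}\doteq N_{s_i}X_i.
\end{equation}
The first two identities are polynomial in $x$, so they hold on $\mathbb C$. In the third, $N_{s_i}=0$ if $i$ belongs to the sequence, so no matrix occurs twice.

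We choose the sequences at random. Let $\pi_j^\nu=w_\nu(s_j)/\sum_kw_\nu(s_k)$. By \eqref{eq:cover} and admissibility,
\begin{equation}\label{eq:pi}
\max_j\pi^\nu_j\le\frac Cp,\qquad \sum_j\Big(\frac{\pi^\nu_j}{s_j}\Big)^2\le\frac Cp,\qquad
\sum_j\Big(\frac{\pi^\nu_j}{s_j}\Big)^2|x-s_j|^2\le\frac{\theta^2}{p}\quad(x\in2D_\nu).
\end{equation}
For each label $\nu$, draw two sequences of $K$ independent indices from $\pi^\nu$. Condition on the event that all the indices drawn, over all labels, are distinct. Its probability is $1-O(K^2/p)\ge1/2$. A bar denotes the average under this conditioned law, and $\|\cdot\|_2$ denotes the $L^2$ norm with respect to the $\bz_j$.

\begin{lemma}\label{lem:moment}
Take two different sequences, with possibly equal labels $\nu,\nu'$, and let $x\in2D_\nu\cap2D_{\nu'}$. Let $F\in\{B_x,N_x\}$ and $F'\in\{B_x',N_x'\}$. For every unit vector $\bu\in\mathbb R^p$,
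\begin{gather*}
\|\ol{\tr F}\|_2+\|\ol{\tr FF'}\|_2+\|\ol{\tr F\,\tr F'}\|_2\le C,\\
\|\ol{\bu^*F\bu}\|_2+\|\ol{\bu^*FF'\bu}\|_2+\|\ol{\bu^*F\bu\,\tr F'}\|_2\le Cp^{-1/2},\qquad
\|\ol{\bu^*F\bu\;\bu^*F'\bu}\|_2\le Cp^{-1}.
\end{gather*}
Any of these norms which contains $N_x$ or $N_x'$ is $O(p^{-10})$. Also $s_i\|\ol{\tr N_{s_i}X_i}\|_2=O(p^{-10})$ if $s_i\in2D_\nu$. The constants are uniform over $\cK$-admissible vectors.
\end{lemma}

The proof is in Appendix \ref{sec:app}. For a measurable $f$ with $|f|\le1$ and a positive definite $n\times n$ matrix $A$, let $\Phi(A)=\E f(ZAZ^*)$. The rows of $ZA^{1/2}$ are i.i.d.\ $\mathcal N(0,A/p)$, so $\Phi$ is smooth and invariant under orthogonal conjugation.

\begin{proposition}\label{prop:grad}
The gradient $\nabla\Phi(A)$ commutes with $A$, and $\|A\nabla\Phi(A)\|\le\sqrt p$. If the spectrum of $A$ is $\cK$-admissible and lies in the interior of $\cK$, then there is a function $G_A$, analytic in that interior and measurable in $A$, such that
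\[
|G_A|\le C,\qquad \|A\nabla\Phi(A)-AG_A(A)\|\le Cp^{-10}.
\]
The constant does not depend on $f$ or $A$.
\end{proposition}

\begin{proof}
We may take $A=\diag(s_1,\dots,s_n)$. Invariance under sign changes shows that $\nabla\Phi(A)$ is diagonal. Differentiating the Gaussian density shows that its entries are $\frac12\E[f(R)\tr X_i]$. This proves the first sentence.

Define the polynomials $G_\nu(x)=\frac12\E[f(R)\,\ol{\tr B_x}]$, using a sequence with label $\nu$. Lemmas \ref{lem:subst} and \ref{lem:moment}, together with \eqref{eq:newton}, give $|G_\nu|\le C$ on $D_\nu$ and
\[
|G_\nu-G_{\nu'}|\le Cp^{-10}\ \text{ on }D_\nu\cap D_{\nu'},\qquad
s_i\,|(\nabla\Phi(A))_{ii}-G_\nu(s_i)|\le Cp^{-10}\ \text{ if }s_i\in D_\nu.
\]
Take $\chi_\nu\in C_c^\infty(D_\nu)$ with $\sum\chi_\nu=1$ near $\cK$, and put $G^0=\sum\chi_\nu G_\nu$. Since $\sum\bar\partial\chi_\nu=0$ on $\cK$, we have $|\bar\partial G^0|\le Cp^{-10}$ there. The required function is
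\[
G_A(x)=G^0(x)-\frac1\pi\int_{\cK}\frac{\bar\partial G^0(y)}{x-y}\dd^2y.\qedhere
\]
\end{proof}

\section{Main technical proofs}\label{sec:proofs}

The main results follow from three propositions, all under Assumption \ref{ass}.

\begin{proposition}\label{prop:column}
Let $R=\sum_js_j\bz_j\bz_j^*$, where $(s_j)$ is deterministic and $[a,l]$-admissible. Let $\bu$ be uniform on the sphere and $\bz\sim\mathcal N(0,I/p)$, both independent of $R$. Then, uniformly in $(s_j)$ and $s\in(a,l]$,
\[
\dtv(R+s\bu\bu^*,R+s\bz\bz^*)\le C/p.
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Fix $h\in(0,h_c)$ and $\epsilon>0$. Uniformly in $r\le\sqrt n$ and $0\preceq H\preceq hI$,
\[
\dtv(ZS_1Z^*,ZSZ^*)\le Crn^{-\kappa(h)+2\epsilon}.
\]
\end{proposition}

\begin{proposition}\label{prop:test}
Let $H=hI$, where $h<h_c$ and $x_h>l$. If $n^{\kappa(h)+\epsilon}\le r\le\sqrt n\log n$ for a fixed $\epsilon>0$, then a linear spectral statistic distinguishes $ZS_1Z^*$ from $ZSZ^*$ with error probability $o(1)$.
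\end{proposition}

We will use that $y=\log|\bz|^2$ satisfies $|\E y|+\E y^2\le C/p$, and that $\mathbb P(|y|>c)$ is exponentially small for each $c>0$.

\begin{proof}[\bf Proof of Theorem \ref{thm:tv}]
Fix a small $\epsilon>0$. Since $\varrho$ is continuous and positive on $(a,l)$, we can write it as a mixture $(1-\epsilon)\varrho_1+\epsilon\varrho_2$ in the following way. Under $\varrho_1$, the variable $\log s$ has density $\zeta^2$, where $0\le\zeta\in C_c^\infty(\mathbb R)$ and $\{\zeta>0\}$ is an interval. Give each observation type 1 or type 2 according to its component.

The vector $\sqrt s\,\bz$ is spherical with squared radius $se^y$. For type 1, the logarithm of this squared radius has density $\tilde\zeta^2(v)=\E\zeta(v-y)^2$. Minkowski's inequality and Taylor's formula give
\[
|\tilde\zeta-\zeta|\le Cp^{-1/2},\qquad |\tilde\zeta^2-\zeta^2|\le C/p.
\]
Thus $p(\tilde\zeta-\zeta)^2$ is bounded, and it tends to zero wherever $\zeta>0$. Outside any neighbourhood of the support of $\zeta$, the mass of $\tilde\zeta^2$ is exponentially small. Hence $\int(\tilde\zeta-\zeta)^2=o(1/p)$. The squared Hellinger distance is subadditive over products, so making all type 1 directions Gaussian costs $o(1)$ in total variation.

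Now condition on the types and the radii. With probability $1-o(1)$ there are at most $2\epsilon n$ observations of type 2. If $\epsilon$ is small, the type 1 radii are also $[a,l]$-admissible with probability $1-o(1)$, by \eqref{eq:cover} and the law of large numbers. Replace the type 2 directions one at a time. Apply Proposition \ref{prop:column} with $R$ the type 1 sum, and treat the other type 2 terms as an independent summand. The total cost is at most $C\epsilon$, with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ proves the first claim. The map $A\mapsto TAT^*$ cannot increase the distance, which gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:tv} and Lemma \ref{lem:event}, part (1) follows from Proposition \ref{prop:lower}. In the same way, part (2) follows from Proposition \ref{prop:test} when $r\le\sqrt n\log n$; note that this case forces $\kappa(h)<1/2$, and so $x_h>l$.

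Suppose that $r>\sqrt n\log n$. We have $\tr Q_I=n\E s_1+O_{\mathbb P}(\sqrt n)$ and $\tr Q_\Sigma=\tr Q_I+h\tr V^*Q_IV$. Given $Q_I$, the last trace has mean $(r/p)\tr Q_I$, and its variance is at most $2/r$ times the squared mean. It therefore exceeds $cr$ with probability $1-o(1)$, and the trace gives a consistent test.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:fixed}]
By Theorem \ref{thm:tv} we may work with $Q^G$. Let $f_n$ be functions of the spectrum with $|f_n|\le1$. For an $r\times r$ matrix $A\succeq0$ put
\[
\Psi_n(A)=\E f_n\big(Q^G_{I+(A\oplus0)}\big)-\E f_n(Q^G_I).
\]
By rotation invariance, the first expectation depends only on the spectrum of the population matrix. So we must show that $\Psi_n(H_0)\to0$, where $H_0=\diag(h_j)$.

Pinsker's inequality for the Gaussian data gives $|\Psi_n(A)-\Psi_n(A')|\le C\sqrt n\|A-A'\|_F$. Hence the functions
\[
\psi_n(E)=\Psi_n\big(H_0^{1/2}(I+E/\sqrt p)H_0^{1/2}\big)
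\]
of a symmetric matrix $E$ are bounded and uniformly Lipschitz. Let $\psi$ be a locally uniform subsequential limit.

Fix $E$, and put $F=(I+E/\sqrt p)^{1/2}H_0^{1/2}$ and $H=FF^*$. The nonzero eigenvalues of $VHV^*$ are those of $F^*V^*VF$. Lemma \ref{lem:event} and Proposition \ref{prop:lower} therefore give $\E\Psi_n(F^*V^*VF)\to0$. The matrix $\sqrt p(V^*V-I)$ converges in law to a nondegenerate symmetric Gaussian matrix $\Xi$. Thus $\E\psi(E+\Xi)=0$ for every $E$. Gaussian convolution is injective on bounded continuous functions, so $\psi=0$. In particular $\Psi_n(H_0)=\psi_n(0)\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:column}}

Choose $\nu$ with $s\in D_\nu$, and use the two sequences with this label. Let $\rho=se^y$ with $|y|\le c$, where $c$ is so small that $\rho\in\frac32D_\nu$. For a polynomial $P$ in $\bu$ and the $X_j$, define the signed measure
\[
\langle P\rangle_y=\E\big[P\,\mathbf 1(R+\rho\bu\bu^*\in\cdot\,)\big].
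\]
Its total variation norm is at most $\E|P|$, and error terms for measures refer to this norm. If $P$ has degree at most one in each $X_j$, Lemma \ref{lem:subst} shows that its Fourier transform is
\[
\E_{\bu}\big[P(\bu,\Gamma)\,\mathsf e\big]\;\E e^{p\tr(\Theta R)/2},\qquad \mathsf e:=\exp(p\rho\,\bu^*\Theta\bu/2).
\]

Put $A=\rho B_\rho-N_\rho$, $\alpha=\bu^*A\bu$ and $\tau=\tr A$. The first identity in \eqref{eq:newton} gives
\begin{equation}\label{eq:A}
\rho A\Theta\doteq A-\rho\Theta+N_\rho.
\end{equation}
We compute with $\Gamma_j$ in place of $X_j$. The vector field $A\bu-\alpha\bu$ is tangent to the sphere and has divergence $\tau-p\alpha$. By \eqref{eq:A}, the derivative of $\mathsf e$ along this field is
\[
p\rho\,(\bu^*A\Theta\bu-\alpha\,\bu^*\Theta\bu)\,\mathsf e
=p(\alpha+\bu^*N_\rho\bu)\,\mathsf e-2(1+\alpha)\,\partial_y\mathsf e.
\]
Apply the divergence theorem to $P\,\mathsf e\,(A\bu-\alpha\bu)$, with $P=1-\alpha'$ or $P=\tau'$. This gives
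\begin{equation}\label{eq:ibp}
2\partial_y\langle P(1+\alpha)\rangle_y
=\Big\langle2\partial_y[P(1+\alpha)]+P(\tau+p\,\bu^*N_\rho\bu)+\mathcal E_P\Big\rangle_y,
\end{equation}
where $\mathcal E_{1-\alpha'}=2\alpha\alpha'-2\bu^*AA'\bu$ and $\mathcal E_{\tau'}=0$. We have proved \eqref{eq:ibp} for Fourier transforms. Every term has degree at most one in each $X_j$, so after integration in $y$ it is an identity of finite signed measures.

Average \eqref{eq:ibp} over the sequences. They are exchangeable, so $\ol\alpha=\ol{\alpha'}$ and $\ol\tau=\ol{\tau'}$. By Cauchy's inequality, the bounds of Lemma \ref{lem:moment} also hold for derivatives in $x$ on $\frac32D_\nu$. The two choices of $P$ therefore give, in integrated form,
\[
2\partial_y\langle1-\ol{\alpha\alpha'}\rangle_y=\langle\ol\tau\rangle_y+O(p^{-1/2}),\qquad
\partial_y\langle\ol\tau+\ol{\tau'\alpha}\rangle_y=O(1).
\]
We also have $\langle\ol\tau\rangle_y=O(1)$, $\langle\ol{\tau'\alpha}\rangle_y=O(p^{-1/2})$ and $\langle\ol{\alpha\alpha'}\rangle_y=O(p^{-1})$. The second equation thus yields $\langle\ol\tau\rangle_y=\langle\ol\tau\rangle_0+O(|y|+p^{-1/2})$. Inserting this in the first gives
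\[
\langle1\rangle_y=\langle1\rangle_0+\frac y2\langle\ol\tau\rangle_0+O(y^2+p^{-1}),\qquad |y|\le c.
\]
The law of $R+s\bu\bu^*$ is $\langle1\rangle_0$. The law of $R+s\bz\bz^*$ is the average of $\langle1\rangle_y$ over $y=\log|\bz|^2$. The moment and tail bounds on $y$ complete the proof.\qed

\subsection{Proof of Proposition \ref{prop:lower}}

Write $\kappa=\kappa(h)$ and assume that $\epsilon$ is small. For $|f|\le1$ and $\Phi$ as in Proposition \ref{prop:grad},
\begin{equation}\label{eq:interp}
\E f(ZS_1Z^*)-\E f(ZSZ^*)=\int_0^1\E\tr\big(Y^*\nabla\Phi(S_t)Y\big)\dd t.
\end{equation}
We bound the integrand uniformly in $t$ and $f$.

Let $\gamma=\{x:\dist(x,[a,x_h])=2\eta\}$. Since $\omega\ge2\kappa$ on $[a,x_h]$, we can choose $\eta$ so that $\gamma\subset\cD$ and $\omega\ge2\kappa-\epsilon$ on $\gamma$. For small $\delta>0$ put
\[
\cK=\{x\in\cD:\dist(x,\partial\cD)\ge\delta\},\qquad I_\delta=[a+\delta,l-\delta].
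\]
Let $\omega_\delta(x)$ be the probability that Brownian motion from $x$ hits $I_\delta$ before leaving the interior of $\cK$. Points are polar, so $\omega_\delta\uparrow\omega$ on $\gamma$ as $\delta\downarrow0$. The convergence is uniform by Dini's theorem. Fix $\delta$ so that $\gamma$ and its inside lie in the interior of $\cK$, and $\omega_\delta\ge2\kappa-2\epsilon$ on $\gamma$.

Let $\Omega$ be the event of Lemma \ref{lem:event} for this $\cK$ and $\eta$. Put $G=\mathbf 1_\Omega G_{S_t}$ and $\mathcal G(x)=\E G(x)$. Both are analytic and bounded by $C$ in the interior of $\cK$. Proposition \ref{prop:grad} gives
\begin{equation}\label{eq:replace}
\E\|S_t\nabla\Phi(S_t)-S_tG(S_t)\|^2\le Cn^{-9}.
\end{equation}

\medskip\noindent\emph{Step 1: $\mathcal G$ is small on $I_\delta$.}
Let $\psi$ be smooth and supported in $I_{\delta/2}$, and put $b=\psi/\varrho$. Since $S_t=S^{1/2}(I+tWHW^*)S^{1/2}$ commutes with $\nabla\Phi(S_t)$,
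\[
\sum_ib(s_i)\,\partial_{s_i}\Phi(S_t)=\tr\big(b(S)S^{-1}\,S_t\nabla\Phi(S_t)\big).
\]
Integrate by parts in each $s_i$. The variables $\psi'(s_i)/\varrho(s_i)$ are independent and centred, so
\begin{equation}\label{eq:radii}
\frac1n\E\tr\big(b(S)S^{-1}S_t\nabla\Phi(S_t)\big)
=-\E\Big[\Phi(S_t)\,\frac1n\sum_i\frac{\psi'(s_i)}{\varrho(s_i)}\Big]=O\big(n^{-1/2}\|\psi'\|_\infty\big).
\end{equation}
On $\Omega$ and for $x\in\gamma$, the matrix $(x-S_t)^{-1}-(x-S)^{-1}$ is bounded and has rank at most $r$. By Cauchy's formula, $S_tG(S_t)-SG(S)$ has trace norm at most $Cr\le C\sqrt n$. Together with \eqref{eq:replace}, this shows that the left side of \eqref{eq:radii} is $n^{-1}\E\sum_ib(s_i)G(s_i)+O(n^{-1/2}\|\psi\|_\infty)$. Next,
\[
\frac1n\sum_ib(s_i)G(s_i)-\int\psi G
=\frac1{2\pi\mathrm i}\oint_\gamma G(x)\Big[\frac1n\sum_i\frac{b(s_i)}{x-s_i}-\int\frac{\psi(v)}{x-v}\dd v\Big]\dd x.
\]
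The bracket is a centred i.i.d.\ average, so the right side is $O(n^{-1/2}\|\psi\|_\infty)$ in $L^1$. We conclude that
\[
\Big|\int\psi\,\mathcal G\Big|\le Cn^{-1/2}\|\psi\|_{C^1}.
\]

Choose $\psi_0\in C_c^\infty(\mathbb R)$ with integral one and with vanishing moments of orders $1,\dots,\lceil1/\epsilon\rceil$. For $x\in I_\delta$ take $\psi(v)=n^{\epsilon/2}\psi_0(n^{\epsilon/2}(v-x))$. Each derivative of $\mathcal G$ is bounded on $[a,l]$, so Taylor's formula gives $\int\psi\,\mathcal G=\mathcal G(x)+O(n^{-1/2})$. Hence $|\mathcal G|\le Cn^{-1/2+\epsilon}$ on $I_\delta$.

\medskip\noindent\emph{Step 2: analytic continuation.}
The function $\log|\mathcal G|$ is subharmonic and bounded above in the interior of $\cK$. The maximum principle, in the form of the two-constants theorem \cite{Ran}, gives
\begin{equation}\label{eq:two}
|\mathcal G(x)|\le Cn^{-(1/2-\epsilon)\omega_\delta(x)}\le Cn^{-\kappa+2\epsilon},\qquad x\in\gamma.
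\end{equation}

\medskip\noindent\emph{Step 3: the effect of the spikes.}
We have $\tr Y^*S_t^{-1}Y\le h\|W\|_F^2$ and $Y^*(x-S_t)^{-1}Y=M(I-tM)^{-1}$. By \eqref{eq:replace} and Cauchy's formula, the integrand in \eqref{eq:interp} equals
\[
\frac1{2\pi\mathrm i}\oint_\gamma\E\Big[G(x)\tr\big(M(x)(I-tM(x))^{-1}\big)\Big]\dd x+O(n^{-1}).
\]
The function $m$ is nonreal off $\mathbb R$, negative on $(-\infty,a)$, and less than $1/h$ on $(x_h,\infty)$. Hence $(I-tm_nH)^{-1}$ is bounded on $\gamma$. On $\Omega$ we can therefore expand
\[
\tr\big(M(I-tM)^{-1}\big)=\tr\big(m_nH(I-tm_nH)^{-1}\big)+\tr\big(H(I-tm_nH)^{-2}\Delta\big)+O(\|\Delta\|_F^2).
\]
In an eigenbasis of $H$, each entry of $\Delta$ has second moment $O(1/n)$. The last two terms are thus $O(r/\sqrt n+r^2/n)=O(r/\sqrt n)$ in $L^1$. The first term is deterministic and $O(r)$, so it contributes $O(rn^{-\kappa+2\epsilon})$ by \eqref{eq:two}. Since $\kappa\le1/2$, the proposition follows.\qed

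\subsection{Proof of Proposition \ref{prop:test}}

Assume $\epsilon\le1$, and put $\delta=\epsilon/20$ and $\kappa=\kappa(h)<1/2$. The observed matrix is $Z\widehat SZ^*$, where $\widehat S$ is $S$ or $S_1$. Let $\hat s_1\ge\dots\ge\hat s_n$ be the eigenvalues of $\widehat S$.

\medskip\noindent\emph{Step 1: a function that nearly attains \eqref{eq:two}.}
By Schwarz reflection, $\omega$ extends harmonically across $\partial\cD$. Choose a simply connected neighbourhood $\cD'$ of $\ol\cD$ on which $\omega\ge-\delta$. The function $-\omega$ is subharmonic on $\cD'$ and harmonic off $[a,l]$. The Riesz decomposition \cite{Ran} gives
\[
-\omega(x)=\int\log|x-v|\dd\mu(v)+\operatorname{Re}F(x),
\]
with $\mu$ a finite positive measure on $[a,l]$ and $F$ analytic on $\cD'$. Put $\ell=\frac12\log n$. Choose points $v_j\in[a,l]$, depending on $n$, such that $\ell^{-1}\sum_j\delta_{v_j}\to\mu$ weakly, and define
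\[
\psi(x)=e^{\ell F(x)}\prod_j(x-v_j).
\]
Locally uniformly on $\cD'\setminus[a,l]$,
\begin{equation}\label{eq:psi}
|\psi|=n^{-\omega/2+o(1)},\qquad \psi'/\psi=O(\log n).
\end{equation}
Cauchy's formula on curves close to $[a,l]$ then gives $|\psi|+|\psi'|\le n^{-1/2+o(1)}$ on $[a,l]$. Consider
\[
\Lambda=\sum_i\hat s_i^2\psi(\hat s_i)-n\int t^2\psi(t)\varrho(t)\dd t.
\]
If $\widehat S=S$, Chebyshev's inequality gives $\Lambda=O_{\mathbb P}(n^\delta)$.

Let $\widehat S=S_1$. The counting argument in Lemma \ref{lem:event} shows that, on $\Omega$, the eigenvalues $\hat s_1,\dots,\hat s_r$ lie within $Cn^{-1/5}$ of the root of $hm_n(x)=1$. This root tends to $x_h$. By \eqref{eq:psi}, their contribution to $\Lambda$ has modulus $rn^{-\kappa+o(1)}$. The remaining eigenvalues lie in $[a,l]$, and their counting function differs from that of $S$ by at most $r$. They change $\Lambda$ by at most $rn^{-1/2+o(1)}$. Hence $|\Lambda|\ge n^{\epsilon-o(1)}$ with probability $1-o(1)$.

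It now suffices to find a linear spectral statistic $\mathcal T=\Lambda+O_{\mathbb P}(n^{7\delta})$ under both hypotheses, and to reject when $|\mathcal T|>n^{\epsilon/2}$.

\medskip\noindent\emph{Step 2: a resolvent estimate.}
Choose a complex-valued $\chi\in C_c^\infty(\cD')$ which equals one near $\ol\cD$ and satisfies $|\bar\partial\chi|\le C|\im x|^k$, where $k=\lceil1/\delta\rceil$. To obtain it, take an ordinary cutoff $\chi_0$ and patch it, in a thin strip about $\mathbb R$, with $\sum_{j\le k}(\mathrm i\im x)^j(\chi_0|_{\mathbb R})^{(j)}(\operatorname{Re}x)/j!$. On the support $\mathcal N$ of $\bar\partial\chi$ we have $J\le1-c$ and $|\psi|\le n^\delta$. Define
\[
L(x)=x+xm_n(x),\qquad \widehat L(x)=x+\frac1p\sum_i\frac{x\hat s_i}{x-\hat s_i},\qquad
\widehat J(x)=\frac1p\sum_i\frac{\hat s_i^2}{|x-\hat s_i|^2}.
\]
Then $\im\widehat L(x)=(1-\widehat J(x))\im x$, and similarly $\im L(x)=(1-\frac{n\phi}{p}J(x))\im x$.

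Condition on $(S,W)\in\Omega$, and take $\widehat S$ diagonal without loss of generality. Lemma \ref{lem:event} and the rank bound give, on a fixed neighbourhood of $\mathcal N$,
\begin{equation}\label{eq:L}
|\widehat L-L|+|\widehat L'-L'|\le Cn^{-1/2}\log n.
\end{equation}
Fix $x\in\mathcal N$ with $|\im x|\ge n^{-\delta}$, and put $z=L(x)$. Then $|\im z|\ge cn^{-\delta}$ and $\widehat J(x)\le1-c$. Let
\[
\mathcal R=(z-Z\widehat SZ^*)^{-1},\qquad g=g(z)=p^{-1}\tr\mathcal R,\qquad \tilde x=1/\E g.
\]
As $\E g$ is the Cauchy transform of a probability measure with bounded mean on $[0,\infty)$, we have $\im\tilde x/\im z\ge1$ and $|\tilde x|\le Cn^\delta$.

We argue as in \cite{HT}. The Gaussian Poincar\'e inequality gives $\operatorname{Var}g\le Cn^{4\delta-2}$. Gaussian integration by parts gives
\[
\E\,\bz_i^*\mathcal R\bz_i=\E g+\hat s_i\,\E[g\,\bz_i^*\mathcal R\bz_i]+\frac{\hat s_i}{p}\,\E\,\bz_i^*\mathcal R^2\bz_i.
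\]
Hence $(1-\hat s_i/\tilde x)\,\E\,\bz_i^*\mathcal R\bz_i=1/\tilde x+O(n^{3\delta-1})$. Here $|1-\hat s_i/\tilde x|\ge cn^{-2\delta}$. Inserting this in the identity $zg=1+p^{-1}\sum_i\hat s_i\bz_i^*\mathcal R\bz_i$ yields
\begin{equation}\label{eq:self}
L(x)=z=\widehat L(\tilde x)+O(n^{6\delta-1}).
\end{equation}
Taking imaginary parts shows that $\widehat J(\tilde x)<1$. Now
\[
\widehat L(\tilde x)-\widehat L(x)=(\tilde x-x)\Big(1-\frac1p\sum_i\frac{\hat s_i^2}{(x-\hat s_i)(\tilde x-\hat s_i)}\Big).
\]
By Cauchy--Schwarz, the last factor has modulus at least $1-\sqrt{1-c}$. So \eqref{eq:L} and \eqref{eq:self} give $|\tilde x-x|\le Cn^{-1/2}\log n$. Expand \eqref{eq:self} to first order in $\tilde x-x$, and use $x^2/\tilde x-x=x-\tilde x+(x-\tilde x)^2/\tilde x$. We obtain
\begin{equation}\label{eq:linear}
\widehat L(x)-L(x)=L'(x)\big(x^2\,\E g(L(x))-x\big)+O(n^{6\delta-1}).
\end{equation}

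\medskip\noindent\emph{Step 3: the statistic.}
The Cauchy--Pompeiu formula for $\chi\psi$ gives
\[
\Lambda=-\frac p\pi\int\bar\partial\chi(x)\,\psi(x)\big(\widehat L(x)-L(x)\big)\dd^2x.
\]
The strip $|\im x|<n^{-\delta}$ contributes $O(n^\delta)$, by the choice of $k$. Define
\[
\mathcal T=-\frac p\pi\int_{|\im x|\ge n^{-\delta}}\bar\partial\chi(x)\,\psi(x)\,L'(x)\big(x^2g(L(x))-x\big)\dd^2x.
\]
This is a linear spectral statistic of the observed matrix. By \eqref{eq:linear} and the variance bound, $\mathcal T=\Lambda+O_{\mathbb P}(n^{7\delta})$. Since $7\delta<\epsilon/2$, the test is consistent.\qed

\appendix
\section{Proof of the moment estimates}\label{sec:app}

\subsection{An auxiliary lemma}

Fix the shape of a product of one or two factors, each of the form $\tr(X\cdots X)$ or $\bu^*X\cdots X\bu$. Suppose that it contains $k$ matrices and $b$ factors of the second form. For a $k$-tuple $\bi$ of distinct indices, let $P_{\bi}$ be the product with these indices inserted in order.

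\begin{lemma}\label{lem:gram}
If $k^2\le p$, then for all complex coefficients $c(\bi)$,
\[
\Big\|\sum_{\bi}c(\bi)P_{\bi}\Big\|_2^2\le Ck^6p^{k-b}\sum_{\bi}\frac{|c(\bi)|^2}{s_{i_1}^2\cdots s_{i_k}^2},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By scaling, assume that all $s_j=1$. The $X_j$ are independent and centred, and
\[
\E(X_j)_{\alpha\beta}(X_j)_{\alpha'\beta'}=\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}.
\]
Each matrix has two index slots. In $P_{\bi}$, exactly $2b$ of the $2k$ slots are attached to $\bu$, and the others are joined in pairs by summation.

The expectation $\E P_{\bi}P_{\bj}$ vanishes unless $\bj$ is a permutation of $\bi$. In that case it is a sum over the $2^k$ ways to identify the slots of equal matrices. Each term equals $p$ raised to the number of closed loops, because an open strand contributes $|\bu|^2=1$. All these expectations are nonnegative. By Schur's test it is enough to show that $\sum_{\bj}\E P_{\bi}P_{\bj}\le Ck^6p^{k-b}$.

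A choice of $\bj$ and of the identifications draws a second diagram on the slots of $P_{\bi}$. It consists of $2b$ marked slots and a perfect matching of the others. The choice can be recovered from this diagram and the first slot of each factor of $P_{\bj}$. So each diagram arises at most $(2k)^2$ times. There are at most $(2k)^4$ choices of marked slots.

Fix the marked slots. Closed loops use only unmarked slots, on which $P_{\bi}$ induces a partial matching. Completing this partial matching can only add loops. By Wick's formula for a standard Gaussian vector $\mathbf g\in\mathbb R^p$, the sum over the second matching is then at most
\[
\E|\mathbf g|^{2(k-b)}=\prod_{0\le j<k-b}(p+2j)\le e\,p^{k-b}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:moment}}

Expand each $B_x$ and $B_x'$ into its $K$ terms. A resulting term uses the first $k_1\ge1$ indices of one sequence and the first $k_2\ge0$ indices of the other. Put $k=k_1+k_2$. Its average has the form $\sum c(\bi)P_{\bi}$. The coefficient $c(\bi)$ is the probability of drawing $\bi$, multiplied by a factor $x-s_{i_j}$ for all but at most two positions $j$.

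The conditioning event has probability at least $1/2$. So the probability of drawing $\bi$ is at most twice the product of the corresponding weights $\pi$. By \eqref{eq:pi},
\[
\sum_{\bi}\frac{|c(\bi)|^2}{s_{i_1}^2\cdots s_{i_k}^2}\le C\theta^{2k}p^{-k}.
\]
Lemma \ref{lem:gram} bounds the norm of the term by $Ck^3\theta^kp^{-b/2}$. Summing over $k_1$ and $k_2$ gives the three displayed estimates.

If $N_x$ or $N_x'$ is present, then $k\ge K\ge\log^2p$, and the sum is smaller than any power of $p$. Finally, $s_i\ol{\tr N_{s_i}X_i}$ has one further index, which is fixed, and its coefficient vanishes whenever $i$ is in the sequence. The same computation bounds its norm by $CK^3\theta^K\sqrt p=O(p^{-10})$.\qed

\end{document}
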